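\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[ruled]{algorithm2e}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vspan}{Span}
\DeclareMathOperator{\vrange}{Range}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lop}{\mathscr{L}}
\newcommand{\Mop}{\mathcal{M}}
\newcommand{\Top}{\mathcal{T}}
\newcommand{\Sop}{\mathcal{S}}
\newcommand{\Gop}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

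\title{Near-optimal residual-based rational Krylov subspaces\\
for the stable generalized Lyapunov equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct nested rational Krylov subspaces for the stable generalized Lyapunov equation and compare them with the dominant eigenspaces of the solution $X$. No symmetry, commutativity or low rank of the coefficients is assumed. The shifts are fixed, and the directions are taken from a factored residual.
Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $X$ and let $\eta\in(0,1)$. For all $r$ simultaneously, $O(r)$ shifted linear solves give a subspace on whose orthogonal complement $X$ is of size $O(\lambda_1^{\eta}\lambda_{r+1}^{1-\eta})$. The best possible value in dimension $r$ is $\lambda_{r+1}$. The constants depend on $\eta$ and on the length, convergence and conditioning of the ADI cycle defined by the shifts, and a bound on the convergence factor of this cycle is an input.
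Hence exponential and stretched exponential decay of the eigenvalues is inherited by the subspaces, and the loss $\eta$ can be traded for a doubly logarithmic factor in the cost. For a class of dissipative sectorial problems, a variant has dimension and error bounds independent of the size and condition number of the system matrix.
Lower bounds for rational-Krylov-type methods show that the dependence of the dimension on the convergence factor is optimal up to a logarithm. They also show that the square root lost in passing from the subspace to an approximation of $X$ in norm is unavoidable.
\end{abstract}

\section{Introduction}\label{sect:intro}
The subject of this paper is the construction of search spaces for the \emph{generalized Lyapunov equation}
\begin{align}\label{eq:GenLyap}
\Lop(X)+\Pi(X)+BB^T=0,\qquad \Lop(X):=AX+XA^T,\qquad \Pi(X):=\sum_{i=1}^m N_iXN_i^T,
\end{align}
where $A,N_1,\dots,N_m\in\RR^{n\times n}$ and $0\neq B\in\RR^{n\times d}$ are given. Throughout, the equation is assumed to be \emph{stable}: the eigenvalues of $A$ have negative real parts, and the spectral radius satisfies $\rho(\Lop^{-1}\Pi)<1$. There is then a unique solution $X$, and it is positive semidefinite. We denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\dots$, with $\lambda_i:=0$ for $i>n$.

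For $\Pi=0$ the standard search spaces are rational Krylov subspaces. They are nested, they grow by one shifted solve per dimension, and their convergence can be estimated a priori. As a counterpart for \eqref{eq:GenLyap}, Breiten and Ringh \cite{BR} proposed to extend the range of $B$ by vectors
\begin{align}\label{eq:BRspace}
(A-\sigma_1I)^{-1}u_1,\quad (A-\sigma_2I)^{-1}u_2,\quad\dots,
\end{align}
where each $u_i$ is a dominant singular vector of the current Galerkin residual. They compared these spaces numerically with the truncated singular value decomposition (SVD) of $X$, and left the theory of such spaces open.

We address the question behind that comparison: can the directions $u_i$ be chosen, without knowing $X$, so that the space converges about as fast as the SVD, also in the non-symmetric case? The difficulty is that $\Pi$ feeds every computed direction back into the residual. A truncated stationary iteration may therefore process all $r$ relevant directions in each of its $\log(1/\eps)$ sweeps, where $\eps$ is the tolerance. If $\lambda_k$ decays like $\e^{-ck}$, this only yields the rate $\e^{-c'\sqrt k}$ after $k$ solves. We give a selection rule whose cost per eigenvalue of $X$ is bounded, and which therefore retains the exponential rate.

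\subsection{Related work}
For $\Pi=0$, nested shift sequences and convergence rates of rational Krylov methods are treated in, e.g., \cite{Beckermann,DKZ,DS}. For \eqref{eq:GenLyap}, low-rank approximability and suitable Krylov spaces are known when the $N_i$, or their commutators with $A$, have low rank \cite{BB,JMPR}. Methods that need no such structure include ADI-based schemes \cite{BB,Damm,GL}, greedy rank-1 updates \cite{BR,KS}, inexact and accelerated fixed-point iterations \cite{RRE,CL,SSS}, and short recurrences \cite{PPS}. In the symmetric case there is also Riemannian optimization \cite{BKR}. A recent survey is \cite{Simoncini}. We are not aware of a result which bounds the total number of solves of one of these methods in terms of the eigenvalues of $X$.

The closest results come from approximation theory. Bachmayr and Schneider \cite{BS} show that a soft-thresholded contractive iteration has quasi-optimal ranks under algebraic and exponential singular value decay. Their bounds concern each iterate separately, and the spaces are not nested. Greedy reduced basis methods do give nested spaces that inherit such decay rates \cite{BCDDPW,DPW}. However, they have to select a nearly worst approximated element of the set to be approximated. Here that set is the unknown ellipsoid defined by $X$.

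Several ingredients of our method are borrowed. The reduction to a Stein equation by a cycle of ADI steps goes back to \cite{Penzl,Smith}, and is used for \eqref{eq:GenLyap} in \cite{BB,Damm}. Iterations that keep the residual positive semidefinite appear in \cite{BKS,BR,GL,KS}. Processing only the large part of a residual and postponing the rest is the idea of the push algorithm for PageRank \cite{ACL}, and of inexact breakdowns in block GMRES \cite{RS}. Our deflation resembles selective orthogonalization \cite{PS}, although its purpose is different. What is new is the deflation rule and its analysis in Lemmas~\ref{lem:drift} and~\ref{lem:count}.

\subsection{Outline and summary of contributions}
Section~\ref{sect:prel} introduces the subspace error $\err(X,\V)$, whose minimum over $r$-dimensional spaces is $\lambda_{r+1}$, and rewrites \eqref{eq:GenLyap} as a Stein equation. Section~\ref{sect:iter} contains the iteration and its analysis. In Section~\ref{sect:rk} we obtain the main result, Theorem~\ref{thm:main}. For every stable equation, any $q$ distinct positive shifts and any $\eta\in(0,1)$, it gives nested spaces $\K_k$ of the form \eqref{eq:BRspace}, computed with $qk$ solves, such that
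\begin{align*}
\err(X,\K_k)\le \mathrm{const}\cdot\lambda_1^{\eta}\lambda_{r+1}^{1-\eta}\quad\text{whenever } k\ge pr,
\qquad p=\Bigl\lceil\frac{20}{1-\theta}\ln\frac{18\,\Gamma}{\eta(1-\theta)}\Bigr\rceil .
\end{align*}
Here $\Gamma\theta^j$ bounds the $j$th power of the ADI iteration operator, and the constant depends on $\Gamma$, $\theta$ and a condition number of the ADI cycle. Theorem~\ref{thm:sector} removes the dependence on conditioning from the dimension and the error for a class of dissipative sectorial problems. Section~\ref{sect:lower} gives the lower bounds, and Section~\ref{sect:concl} concludes.

All results are in exact arithmetic. They concern the directions selected by Algorithm~\ref{alg:main} below, and not the Galerkin-residual rule of \cite{BR}.

\section{Preliminaries}\label{sect:prel}
All operators act on symmetric matrices, and $\|\cdot\|$ is the spectral norm or the operator norm induced by it. An operator $\Top$ is \emph{non-negative} if it preserves positive semidefiniteness. In that case $\|\Top\|=\|\Top(I)\|$, and $\rho(\Top)<1$ if $\Top(Q)\prec Q$ for some $Q\succ0$.

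We write $\Mop:=-\Lop-\Pi$. For a stable equation $-\Lop^{-1}$ and $\Pi$ are non-negative, and by the Neumann series so is $\Mop^{-1}$. Moreover, $\Mop^{-1}(I)\succeq-\Lop^{-1}(I)\succ0$. Conversely, an equation is stable if $\Mop(Q)\succ0$ for some $Q\succ 0$, cf.\ \cite[Theorem~4.1]{Damm}. Indeed, then $\Lop(Q)\prec0$, so $A$ is stable, and $-\Lop^{-1}\Pi(Q)=Q+\Lop^{-1}\Mop(Q)\prec Q$.

\subsection{Subspaces and approximations}
\begin{definition}[The subspace error]
Let $X\succeq0$, let $\V\subseteq\RR^n$ be a subspace, and let $P$ be the orthogonal projector onto $\V$. We define
\begin{align*}
\err(X,\V):=\|(I-P)X(I-P)\|=\max\{x^TXx : x\perp\V,\ \|x\|\le1\}.
\end{align*}
\end{definition}
If $X=ZZ^T$, then $\err(X,\V)=\|(I-P)Z\|^2$ is the squared error of the best approximation of the factor $Z$ with columns in $\V$. By the Courant--Fischer theorem, its minimum over all spaces of dimension $r$ is $\lambda_{r+1}$. The following standard-type estimates show that it controls approximate solutions as well as reduced models.

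\begin{proposition}[From subspaces to approximations]\label{prop:approx}
Let $X$ solve the stable equation \eqref{eq:GenLyap}, and let the columns of $V$ be an orthonormal basis of $\V$.
\begin{enumerate}
\item[(a)] If $\hat X=VYV^T$ minimizes $\|BB^T-\Mop(\hat X)\|$ over symmetric $Y$, then
\begin{align}\label{eq:matrixerr}
\|X-\hat X\|\le2\kappa\sqrt{\lambda_1\err(X,\V)}
\end{align}
with $\kappa=\|\Mop\|\,\|\Mop^{-1}\|$.
\item[(b)] If $\Mop(I)\succeq\alpha I$ for some $\alpha>0$, then the Galerkin approximation $\hat X=VYV^T$, defined by $V^T(BB^T-\Mop(\hat X))V=0$, exists and satisfies \eqref{eq:matrixerr} with $\kappa=1+\|\Mop\|/\alpha$. With the same $\kappa$, the bilinear systems $\Sigma=(A,N_i,B,C)$ and $\hat\Sigma=(V^TAV,V^TN_iV,V^TB,CV)$ satisfy
\begin{align*}
\|\Sigma-\hat\Sigma\|_{\mathcal H_2}^2\le4\kappa^2\|C\|_F^2\,\err(X,\V).
\end{align*}
\end{enumerate}
\end{proposition}
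\begin{proof}
Let $P=VV^T$. For any $E=\Theta\Theta^T$, the identity $E-PEP=(I-P)E+PE(I-P)$ gives
\begin{align}\label{eq:offdiag}
\|E-PEP\|\le2\|\Theta\|\,\|(I-P)\Theta\|.
\end{align}
Comparing the residual of $\hat X$ with that of $PXP$, and using \eqref{eq:offdiag} with $E=X$, proves (a).

In (b) the projected operator $\hat\Mop(Y):=V^T\Mop(VYV^T)V$ satisfies $\hat\Mop(I)\succeq V^T\Mop(I)V\succeq\alpha I$. Hence the projected equation is stable and $\|\hat\Mop^{-1}\|\le1/\alpha$. If $V^T\Mop(E)V=0$, then $\hat\Mop(V^TEV)=-V^T\Mop(E-PEP)V$, and so
\begin{align}\label{eq:cea}
\|E\|\le\kappa\|E-PEP\|.
\end{align}
Taking $E=X-\hat X$ gives \eqref{eq:matrixerr}.

The error system $\Sigma-\hat\Sigma$ has block diagonal coefficients which satisfy the same inequality as in (b), so it is stable. Factor its controllability Gramian as
$\bigl[\begin{smallmatrix}Z\\ \hat Z\end{smallmatrix}\bigr]\bigl[\begin{smallmatrix}Z\\ \hat Z\end{smallmatrix}\bigr]^T$, where $ZZ^T=X$, and put $\Theta:=Z-V\hat Z$. The trace formula \cite[Theorem~6]{ZL} reads $\|\Sigma-\hat\Sigma\|_{\mathcal H_2}=\|C\Theta\|_F$. Multiplying the Gramian equation by $[V^T,-I]$ from the left and by its transpose from the right gives $V^T\Mop(\Theta\Theta^T)V=0$. Thus \eqref{eq:cea} and \eqref{eq:offdiag} yield $\|\Theta\|\le2\kappa\|(I-P)Z\|$.
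\end{proof}

\subsection{ADI and generalized Stein equations}
\begin{definition}[Generalized Stein equation]
Let $K_1,\dots,K_M\in\RR^{n\times n}$, and let $F_0\ne0$ have $n$ rows. We say that
\begin{align}\label{eq:Stein}
X=\Top(X)+F_0F_0^T,\qquad \Top(Y):=\sum_{i=1}^MK_iYK_i^T,
\end{align}
is a \emph{generalized Stein equation with constants} $\Gamma\ge1$ and $\theta\in(0,1)$ if
\begin{align}\label{eq:power}
\|\Top^j(I)\|\le\Gamma\theta^j,\qquad j=0,1,\dots
\end{align}
Its solution is $X=\Gop(F_0F_0^T)$, where $\Gop:=\sum_{j\ge0}\Top^j$ is non-negative.
\end{definition}
For every $\theta\in(\rho(\Top),1)$ there is a $\Gamma$ such that \eqref{eq:power} holds. To bring \eqref{eq:GenLyap} into this form, take shifts $\sigma_1,\dots,\sigma_q>0$, put $\Phi_0:=I$, and define
\begin{align*}
\Phi_\ell:=(A-\sigma_\ell I)^{-1}(A+\sigma_\ell I)\Phi_{\ell-1},\quad
T_\ell:=\sqrt{2\sigma_\ell}\,(A-\sigma_\ell I)^{-1}\Phi_{\ell-1},\quad
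\Sop(Y):=\sum_{\ell=1}^qT_\ell YT_\ell^T.
\end{align*}
Using the ADI cycle $\Sop$ as a left or a right preconditioner leads to
\begin{align*}
\Top_L(Y):=\Phi_qY\Phi_q^T+\Sop(\Pi(Y)),\qquad
\Top_R(Y):=\Phi_qY\Phi_q^T+\Pi(\Sop(Y)).
\end{align*}
Both are of the form in \eqref{eq:Stein}. The coefficients are $\Phi_q$ together with the matrices $T_\ell N_i$ and $N_iT_\ell$, respectively.

\begin{lemma}\label{lem:stein}
Let \eqref{eq:GenLyap} be stable. For any positive shifts, $\rho(\Top_L)=\rho(\Top_R)<1$. The solution satisfies $X=\Top_L(X)+\Sop(BB^T)$, and $X=\Sop(Y)$ where $Y=\Top_R(Y)+BB^T$.
\end{lemma}
\begin{proof}
We have $(A-\sigma I)Y(A-\sigma I)^T-(A+\sigma I)Y(A+\sigma I)^T=-2\sigma\Lop(Y)$. Hence $\Phi_{\ell-1}Y\Phi_{\ell-1}^T-\Phi_\ell Y\Phi_\ell^T=-T_\ell\Lop(Y)T_\ell^T$. Summing over $\ell$, and using that $T_\ell$ commutes with $A$, gives
\begin{align}\label{eq:telescope}
Y-\Phi_qY\Phi_q^T=-\Sop(\Lop(Y))=-\Lop(\Sop(Y)).
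\end{align}
Thus $\mathrm{id}-\Top_L=\Sop\Mop$ and $\mathrm{id}-\Top_R=\Mop\Sop$, and in particular $\Top_R=\Mop\Top_L\Mop^{-1}$. For $Q:=\Mop^{-1}(I)\succ0$ we get $Q-\Top_L(Q)=\Sop(I)\succ0$, so $\rho(\Top_L)<1$. The two representations of $X$ follow from the two factorizations and $\Mop(X)=BB^T$.
\end{proof}

\section{A residual-based iteration with selective deflation}\label{sect:iter}
In this section $X$ is the solution of a generalized Stein equation \eqref{eq:Stein} with constants $\Gamma$ and $\theta$, and the $\lambda_i$ are its eigenvalues.

\subsection{The iteration}
Fix $\eta\in(0,1)$ and put
\begin{align}\label{eq:param}
h:=\frac{1-\theta}{4},\qquad \xi:=\frac{\eta h}{4},\qquad \delta^2:=\frac{\xi^3}{4},\qquad \tau_j:=\e^{-hj}\|F_0\|.
\end{align}
Algorithm~\ref{alg:main} splits a residual factor $F_j$ into three parts. The part $L_j$ lies in directions that have already been found with a much larger weight, and it can be processed without new products. The part $\Delta_j$ is large and provides the new directions. The part $D_j$ is small and is postponed. The weights are stored in $W_j$, and they are slowly forgotten.

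\begin{algorithm}[ht]
\caption{Residual-based iteration with selective deflation}\label{alg:main}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$K_1,\dots,K_M$, $F_0$, $\theta$, $\eta$; the remaining parameters are given by \eqref{eq:param}}
\Output{Vectors $u_1,u_2,\dots$}
\BlankLine
$W_0=0$, $\V_0=\{0\}$\\
\For{$j=0,1,2,\dots$}{
\nl $L_j=P_jF_j$, where $P_j$ is the orthogonal projector onto the span of the eigenvectors of $W_j$ with eigenvalues larger than $\|F_j\|^2/\delta^2$\\
\nl $\Delta_j\gets$ truncated SVD of $F_j-L_j$, keeping the $s_j\ge0$ singular values larger than $\tau_j$\\
\nl Output the $s_j$ left singular vectors of $\Delta_j$, and set $\V_{j+1}=\V_j+\vrange(\Delta_j)$\\
\nl $G_j=L_j+\Delta_j$ and $D_j=F_j-G_j$\\
\nl $W_{j+1}=\e^{-4\xi}(W_j+G_jG_j^T)$\\
\nl $F_{j+1}\gets$ any matrix with $F_{j+1}F_{j+1}^T=D_jD_j^T+\Top(G_jG_j^T)$\\
}
\end{algorithm}

We write
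\begin{align*}
R_j:=F_jF_j^T,\qquad \hat X_j:=\sum_{i<j}G_iG_i^T,\qquad \U_k:=\vspan\{u_1,\dots,u_k\},
\end{align*}
where $\U_k$ is the span of all output vectors if there are fewer than $k$. By construction
\begin{align}\label{eq:basic}
\|D_j\|\le\tau_j,\qquad L_jL_j^T\preceq\|F_j\|^2P_j\preceq\delta^2W_j,\qquad W_j=\sum_{i<j}\e^{-4\xi(j-i)}G_iG_i^T.
\end{align}
Since $\vrange(L_j)\subseteq\vrange(W_j)$, induction gives $\vrange(G_j)\subseteq\V_{j+1}$. Consequently, \emph{the matrices $K_i$ only have to be applied to the output vectors}.

\begin{remark}
In the last step one may take $[D_j,K_1G_j,\dots,K_MG_j]$ and compress it to full column rank. The columns of $F_j$ lie in $\vrange(F_0)+\V_j+\sum_iK_i\V_j$. Once an orthonormal basis of this space is maintained, the other operations can be done in coordinates, at a cost independent of $n$.
\end{remark}

\subsection{Comparison with the dominant eigenspaces}
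The proof is based on three lemmas. The first shows that $R_j$ follows the thresholds.

\begin{lemma}\label{lem:decay}
For all $j\ge0$ we have $\|R_j\|\le3\Gamma h^{-2}\tau_j^2$ and $\|\Gop(R_j)\|\le\Gamma h^{-3}\tau_j^2$.
\end{lemma}
\begin{proof}
From $G_j=F_j-D_j$ and $\|D_j\|\le\tau_j$ we get $G_jG_j^T\preceq(1+h)R_j+(1+h^{-1})\tau_j^2I$. Hence
\begin{align*}
R_{j+1}\preceq\e^h\,\Top(R_j)+\tau_j^2\bigl(I+(1+h^{-1})\Top(I)\bigr).
\end{align*}
Let $\mu_j:=\sup_{s\ge0}\theta^{-s}\|\Top^s(R_j)\|$. By \eqref{eq:power}, $\theta\le\e^{-4h}$ and $h<1/4$,
\begin{align*}
\mu_0\le\Gamma\tau_0^2,\qquad
\mu_{j+1}\le\e^h\theta\mu_j+(2+h^{-1})\Gamma\tau_j^2\le\e^{-3h}\mu_j+\frac{3}{2h}\Gamma\tau_j^2 .
\end{align*}
Since $\e^{-2h}-\e^{-3h}\ge h\e^{-5h/2}\ge h/2$, induction gives $\mu_j\le3\Gamma h^{-2}\tau_j^2$. It remains to note that $\|R_j\|\le\mu_j$ and $\|\Gop(R_j)\|\le\mu_j/(1-\theta)=\mu_j/(4h)$.
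\end{proof}

The matrix $R_j$ is not exactly the residual of $\hat X_j$, since each step discards the cross term $G_jD_j^T+D_jG_j^T$. The terms discarded early on may be far larger than the final accuracy, so an estimate in norm is of no use. Instead we estimate them in relative terms, for one vector $x$ at a time.

\begin{lemma}\label{lem:drift}
For all $J\ge0$ we have $\hat X_J\preceq\e^{2\xi J}X$ and $\err(X,\V_J)\le\e^{2\xi J}\|\Gop(R_J)\|$.
\end{lemma}
\begin{proof}
Fix $x\in\RR^n$ and define $|F|_x:=\bigl(x^T\Gop(FF^T)x\bigr)^{1/2}$. Its square is a positive semidefinite quadratic form in $F$, so $|\cdot|_x$ is a seminorm on the matrices of any fixed size. Put
\begin{align*}
a_j:=|F_j|_x,\qquad c_j:=\bigl|[G_j,D_j]\bigr|_x,\qquad l_j:=|L_j|_x,\qquad g_j:=\|G_j^Tx\|.
\end{align*}
Note that $a_0^2=x^TXx$. We claim that
\begin{align}\label{eq:three}
c_j^2=a_{j+1}^2+g_j^2,\qquad |c_j-a_j|\le\sqrt2\,l_j,\qquad l_j^2\le\delta^2\sum_{i<j}\e^{-4\xi(j-i)}c_i^2 .
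\end{align}
The first relation follows from the definition of $F_{j+1}$ and $\Gop\Top=\Gop-\mathrm{id}$. For the second, let $H$ be the orthogonal projector onto the row space of $\Delta_j$. Then $D_j=(F_j-L_j)(I-H)$, and hence
\begin{align*}
[G_j,\,D_j]=[F_jH,\;F_j(I-H)]+[L_j(I-H),\;-L_j(I-H)].
\end{align*}
Multiplied by their transposes, the two matrices on the right give $F_jF_j^T$ and $2L_j(I-H)L_j^T\preceq2L_jL_j^T$. The triangle inequality now gives the second relation. The third follows from \eqref{eq:basic}, the non-negativity of $\Gop$, and $|G_i|_x\le c_i$.

For the first assertion, let $b_j^2:=a_j^2+\sum_{i<j}g_i^2$. Then $b_{j+1}^2=c_j^2+\sum_{i<j}g_i^2$, so that $c_j\le b_{j+1}\le b_j+\sqrt2\,l_j$. Assume that $b_i\le\e^{\xi i}a_0$ for $i\le j$, which is true for $j=0$. Then
\begin{align*}
2l_j^2\le2\delta^2\e^{2\xi j}a_0^2\sum_{s\ge1}\e^{-4\xi s}\le\frac{\delta^2}{2\xi}\e^{2\xi j}a_0^2\le\xi^2\e^{2\xi j}a_0^2,
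\end{align*}
and thus $b_{j+1}\le(1+\xi)\e^{\xi j}a_0\le\e^{\xi(j+1)}a_0$. By induction, $x^T\hat X_Jx\le b_J^2\le\e^{2\xi J}x^TXx$.

For the second assertion, let $x\perp\V_J$ and $\|x\|\le1$. Then $g_j=0$ and $c_j=a_{j+1}$ for $j<J$. We show by induction that $a_{j+1}\ge\e^{-\xi}a_j$ for $j<J$. If this holds for all indices smaller than $j$, then $c_i=a_{i+1}\le\e^{\xi(j-i)}a_j$ for $i<j$, and
\begin{align*}
2l_j^2\le2\delta^2a_j^2\sum_{s\ge1}\e^{-2\xi s}\le\frac{\delta^2}{\xi}a_j^2=\frac{\xi^2}{4}a_j^2 .
\end{align*}
Hence $a_{j+1}=c_j\ge(1-\xi/2)a_j\ge\e^{-\xi}a_j$. We conclude that $x^TXx=a_0^2\le\e^{2\xi J}a_J^2\le\e^{2\xi J}\|\Gop(R_J)\|$.
\end{proof}

The thresholds decrease faster than the weights are forgotten. A direction is therefore deflated a bounded number of steps after it has been found, and this limits the number of output vectors. Define
\begin{align}\label{eq:constants}
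p:=\Bigl\lceil\frac{20}{1-\theta}\ln\frac{18\,\Gamma}{\eta(1-\theta)}\Bigr\rceil,\qquad
c_*:=\frac{212\,\Gamma}{(1-\theta)^3}.
\end{align}

\begin{lemma}\label{lem:count}
If $2\e^{2\xi J}\lambda_{r+1}\le\tau_J^2$, then $s_0+\dots+s_{J-1}\le pr$.
\end{lemma}
\begin{proof}
Let $\Lambda:=3\Gamma h^{-2}\delta^{-2}>1$, so that $\|F_j\|^2/\delta^2\le\Lambda\tau_j^2$ by Lemma~\ref{lem:decay}. Since $1536\cdot4^5<18^5$,
\begin{align}\label{eq:plarge}
2\Lambda=\frac{1536\,\Gamma}{\eta^3h^5}\le\Bigl(\frac{18\,\Gamma}{\eta(1-\theta)}\Bigr)^5\le\e^{hp}.
\end{align}
Put $W_j^+:=W_j+G_jG_j^T$. Let $\nu_j$ be the number of eigenvalues of $W_j^+$ larger than $\tau_j^2/2$, with $\nu_j:=0$ for $j<0$. We claim that
\begin{align}\label{eq:window}
\nu_j\ge\nu_{j-p}+s_j,\qquad j\ge0.
\end{align}

Let $\tilde P$ be the orthogonal projector onto the span of the eigenvectors of $W_j$ with eigenvalues larger than $\Lambda\tau_j^2$. For $j\ge p$ we have $W_j\succeq\e^{-4\xi p}W_{j-p}^+$. Moreover, by $4\xi\le h$ and \eqref{eq:plarge},
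\begin{align*}
\tfrac12\e^{-4\xi p}\tau_{j-p}^2\ge\tfrac12\e^{hp}\tau_j^2\ge\Lambda\tau_j^2 .
\end{align*}
Thus $\tilde P$ has rank at least $\nu_{j-p}$, which is trivially true also for $j<p$. The range of $\tilde P$ is contained in that of $P_j$, and is therefore orthogonal to the range of $\Delta_j$. It follows that
\begin{align*}
W_j+\Delta_j\Delta_j^T\succeq\Lambda\tau_j^2\tilde P+\Delta_j\Delta_j^T
\end{align*}
has at least $\nu_{j-p}+s_j$ eigenvalues larger than $\tau_j^2$. On the other hand, $\Delta_j=G_j-L_j$ and \eqref{eq:basic} give $\Delta_j\Delta_j^T\preceq2G_jG_j^T+2\delta^2W_j$. As $2\delta^2\le1$, we get $W_j+\Delta_j\Delta_j^T\preceq2W_j^+$, and \eqref{eq:window} follows.

Summing \eqref{eq:window} gives $\sum_{j<J}s_j\le\sum_{j=J-p}^{J-1}\nu_j$. For $0\le j<J$, Lemma~\ref{lem:drift} shows that $W_j^+\preceq\hat X_J\preceq\e^{2\xi J}X$. Hence the $(r+1)$st eigenvalue of $W_j^+$ is at most $\tau_J^2/2\le\tau_j^2/2$, that is, $\nu_j\le r$.
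\end{proof}

\begin{theorem}\label{thm:stein}
Consider a generalized Stein equation \eqref{eq:Stein} with constants $\Gamma$ and $\theta$. Let $\eta\in(0,1)$, and let $p$ and $c_*$ be as in \eqref{eq:constants}. Then the spaces generated by Algorithm~\ref{alg:main} satisfy
\begin{align*}
\err(X,\U_k)\le c_*\,\lambda_1^{\eta}\,\lambda_{r+1}^{1-\eta}\qquad\text{for all } r\ge0 \text{ and } k\ge pr.
\end{align*}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:decay} and~\ref{lem:drift} give, for every $J$,
\begin{align}\label{eq:errJ}
\err(X,\V_J)\le\Gamma h^{-3}\tau_0^2\,\e^{-2(h-\xi)J}.
\end{align}
If $\lambda_{r+1}=0$, then Lemma~\ref{lem:count} shows that $\V_J\subseteq\U_k$ for all $J$, and \eqref{eq:errJ} gives $\err(X,\U_k)=0$.

Otherwise, let $J\ge0$ be the smallest integer with $2\e^{2\xi(J+1)}\lambda_{r+1}>\tau_{J+1}^2$. Either $J=0$ or Lemma~\ref{lem:count} applies, and in both cases $\V_J\subseteq\U_k$. Since $h-\xi\ge(1-\eta)(h+\xi)$,
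\begin{align*}
\e^{-2(h-\xi)J}\le\e^{2h}\bigl(\e^{-2(h+\xi)(J+1)}\bigr)^{1-\eta}\le\e^{1/2}\bigl(2\lambda_{r+1}/\tau_0^2\bigr)^{1-\eta}.
\end{align*}
We insert this into \eqref{eq:errJ} and use $\tau_0^2=\|F_0\|^2\le\lambda_1$ and $2\e^{1/2}\cdot4^3<212$.
\end{proof}

\subsection{The iteration without deflation}
For comparison we record what happens when $P_j=0$ in every step. The iteration then approximates $X$ itself to near-best accuracy, at a logarithmic cost per eigenvalue.

\begin{proposition}\label{prop:plain}
Under the assumptions of Theorem~\ref{thm:stein}, run Algorithm~\ref{alg:main} with $P_j=0$ for all $j$. Let $\eps>0$, and let $J$ be the first index with $\tau_J^2\le\eps$. Then
\begin{align*}
0\preceq X-\hat X_J\preceq\frac{64\,\Gamma\eps}{(1-\theta)^3}I
\qquad\text{and}\qquad
\sum_{j<J}s_j\le\sum_{i:\,\lambda_i>\eps}\Bigl(1+\frac{2}{1-\theta}\ln\frac{\lambda_i}{\eps}\Bigr).
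\end{align*}
\end{proposition}
\begin{proof}
Now $R_j=G_jG_j^T+D_jD_j^T$. Hence $\Gop(R_{j+1})=\Gop(R_j)-G_jG_j^T$, and $X-\hat X_j=\Gop(R_j)$ for all $j$. The proof of Lemma~\ref{lem:decay} does not use the choice of $P_j$, which gives the first assertion. Since $G_jG_j^T\preceq X$, the number $s_j$ is at most the number of $i$ with $\lambda_i>\tau_j^2$. For each $i$ with $\lambda_i>\eps$, at most $1+(2h)^{-1}\ln(\lambda_i/\eps)$ indices $j$ satisfy $\eps<\tau_j^2<\lambda_i$.
\end{proof}

If $\lambda_i=O(i^{-s})$, the count is $O(\eps^{-1/s})$, so algebraic rates are retained without deflation. If $\lambda_i=\e^{-ci}$, the bound is of order $\ln^2(1/\eps)$, whereas Theorem~\ref{thm:stein} needs only $O(\ln(1/\eps))$ vectors.

\section{Near-optimal rational Krylov subspaces}\label{sect:rk}
From now on $X$ is again the solution of \eqref{eq:GenLyap}.

\subsection{The general stable case}
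The residual of $Y$ in the equation $Y=\Top_R(Y)+BB^T$ equals the residual of $\Sop(Y)$ in \eqref{eq:GenLyap}. Applied to this equation, Algorithm~\ref{alg:main} therefore selects residual directions, and the resulting space has the form \eqref{eq:BRspace}.

\begin{theorem}\label{thm:main}
Consider the generalized Lyapunov equation \eqref{eq:GenLyap} with $A$ stable and $\rho(\Lop^{-1}\Pi)<1$. Let $\sigma_1,\dots,\sigma_q>0$ be distinct, and let $\Gamma$ and $\theta<1$ satisfy \eqref{eq:power} for $\Top_R$; such constants exist by Lemma~\ref{lem:stein}. Let $u_1,u_2,\dots$ be generated by Algorithm~\ref{alg:main} with $\Top=\Top_R$, $F_0=B$ and $\eta\in(0,1)$, and define
\begin{align*}
\K_k:=\vspan\{(A-\sigma_\ell I)^{-1}u_i : 1\le\ell\le q,\ 1\le i\le k\}.
\end{align*}
Then $\K_k$ is computed with at most $qk$ shifted solves and $qk$ products with each $N_i$, and
\begin{align*}
\err(X,\K_k)\le\chi\,c_*\,\lambda_1^{\eta}\,\lambda_{r+1}^{1-\eta}\qquad\text{for all } r\ge0 \text{ and } k\ge pr,
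\end{align*}
where $p$ and $c_*$ are as in \eqref{eq:constants} and $\chi:=\|\Sop(I)\|\,\|T_1^{-1}\|^2$.
\end{theorem}
\begin{proof}
By partial fractions, $\Phi_q-I$ and all $T_\ell$ are linear combinations of the $q$ resolvents. Hence all coefficients of $\Top_R$ can be applied to a vector with $q$ solves and $q$ products with each $N_i$. It also follows that $T_\ell\,\U_k\subseteq\K_k$.

Let $Y\succeq 0$ be as in Lemma~\ref{lem:stein}. If $x\perp\K_k$, then $T_\ell^Tx\perp\U_k$ for all $\ell$, and so
\begin{align*}
x^TXx=\sum_{\ell=1}^q(T_\ell^Tx)^TY(T_\ell^Tx)\le\err(Y,\U_k)\;x^T\Sop(I)x .
\end{align*}
Moreover, $T_1YT_1^T\preceq\Sop(Y)=X$, so the $i$th eigenvalue of $Y$ is at most $\|T_1^{-1}\|^2\lambda_i$. Applying Theorem~\ref{thm:stein} to $Y$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:rates}
Let the assumptions of Theorem~\ref{thm:main} hold.
\begin{enumerate}
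\item[(a)] If $\lambda_i\le c_0\exp(-c_1i^s)$ for all $i$, where $c_0,c_1,s>0$, then for all $k$
\begin{align*}
\err(X,\K_k)\le\chi c_*c_0\exp\bigl(-(1-\eta)c_1(k/p)^s\bigr).
\end{align*}
The approximations $\hat X$ from Proposition~\ref{prop:approx} on $\K_k$ satisfy
\begin{align*}
\|X-\hat X\|\le2\kappa c_0\sqrt{\chi c_*}\,\exp\bigl(-\tfrac12(1-\eta)c_1(k/p)^s\bigr).
\end{align*}
\item[(b)] Let $0<\eps<1/\e$, let $r$ be the number of eigenvalues larger than $\eps\lambda_1$, and take $\eta=1/\ln(1/\eps)$. Then $\err(X,\K_k)\le\e\chi c_*\,\eps\lambda_1$ holds after at most
\begin{align*}
q\,r\Bigl\lceil\frac{20}{1-\theta}\Bigl(\ln\ln\frac1\eps+\ln\frac{18\,\Gamma}{1-\theta}\Bigr)\Bigr\rceil
\end{align*}
shifted solves.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $r=\lfloor k/p\rfloor$ and use $r+1\ge k/p$, $\lambda_1\le c_0$ and \eqref{eq:matrixerr}. For (b), use $\lambda_{r+1}\le\eps\lambda_1$ and $\eps^{-\eta}=\e$.
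\end{proof}

The algorithm uses neither $r$ nor any information about the decay. Note that (a) includes $s>1$, although the underlying ADI iteration in general converges only linearly.

\subsection{The dissipative sectorial case}
The constants $\Gamma$, $\theta$ and $\chi$ may deteriorate with the conditioning of $A$. For the following class this is avoided by using $\Top_L$.

\begin{theorem}\label{thm:sector}
Assume that the field of values of $-A$ lies in $\{z: a\le|z|\le b,\ |\arg z|\le\varphi\}$, where $a>0$ and $\varphi<\pi/2$. Assume also that
\begin{align*}
\sum_{i=1}^mN_iN_i^T\preceq-\omega(A+A^T)\qquad\text{for some }\omega\in[0,1).
\end{align*}
Take the shifts $2^ia$, $0\le i\le\log_2(b/a)$, each repeated $\lceil3/\cos\varphi\rceil$ times, and let $q$ be their total number. Apply Algorithm~\ref{alg:main} with $\Top=\Top_L$, $F_0=[T_1B,\dots,T_qB]$, $\theta=(1+\omega)/2$ and $\eta\in(0,1)$. Then, for all $r\ge0$,
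\begin{align*}
\err(X,\U_k)\le\frac{1696}{(1-\omega)^3}\,\lambda_1^{\eta}\lambda_{r+1}^{1-\eta}
\qquad\text{whenever}\qquad
k\ge r\Bigl\lceil\frac{40}{1-\omega}\ln\frac{36}{\eta(1-\omega)}\Bigr\rceil .
\end{align*}
The space $\U_k$ has dimension at most $k$ and is computed with at most $q(d+(m+1)k)$ shifted solves.
\end{theorem}
\begin{proof}
The equation is stable since $\Mop(I)\succeq-(1-\omega)(A+A^T)\succ0$. For $z$ in the given set, every factor $(z-\sigma)/(z+\sigma)$ has modulus at most one. One of the shifts satisfies $1\le|z|/\sigma\le2$, and for this shift
\begin{align*}
\Bigl|\frac{z-\sigma}{z+\sigma}\Bigr|^2\le1-\frac{4\sigma|z|\cos\varphi}{(|z|+\sigma)^2}\le1-\frac89\cos\varphi .
\end{align*}
By \cite{CP}, $\|f(A)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the field of values of $A$, for every rational $f$ without poles there. Thus $\|\Phi_q\|^2\le(1+\sqrt2)^2\e^{-8/3}<1/2$. Using \eqref{eq:telescope} we get
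\begin{align*}
\Top_L(I)\preceq\Phi_q\Phi_q^T-\omega\,\Sop(\Lop(I))=\omega I+(1-\omega)\Phi_q\Phi_q^T\preceq\theta I .
\end{align*}
Hence \eqref{eq:power} holds with $\Gamma=1$, and the bound follows from Lemma~\ref{lem:stein} and Theorem~\ref{thm:stein}. Finally, $q$ solves give $\Phi_qw$ and all $T_\ell w$ for a vector $w$. This is needed for the columns of $B$, and for $u,N_1u,\dots,N_mu$ for each output vector $u$.
\end{proof}

\section{Lower bounds for rational-Krylov-type subspaces}\label{sect:lower}
Two features of the bounds above are the factor $1/(1-\theta)$ in $p$ and the square root in \eqref{eq:matrixerr}. We show that no choice of shifts and directions removes either of them, even if the choice is made with knowledge of $X$.

\begin{definition}[Rational-Krylov-type sequence]
We call $v_1,v_2,\dots$ a \emph{rational-Krylov-type sequence} for \eqref{eq:GenLyap} if each $v_k$ is a linear combination of vectors $f(A)w$. Here $f$ is any rational function defined at $A$, and $w$ is a column of $B$ or one of $v_j,N_1v_j,\dots,N_mv_j$ with $j<k$.
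\end{definition}
The spaces of Section~\ref{sect:rk} and the residual-based spaces of \cite{BR} are spanned by such sequences. Our examples have
\begin{align}\label{eq:class}
A=-\tfrac12I,\qquad m=1,\qquad N_1=N \text{ with } \|N\|^2\le\theta,\qquad B=b\in\RR^n.
\end{align}
With the single shift $\sigma_1=1/2$ we get $\Top_L=\Top_R=\Pi$, so Theorem~\ref{thm:main} applies with $q=\Gamma=\chi=1$. Moreover,
\begin{align*}
X=\sum_{j\ge0}(N^jb)(N^jb)^T\qquad\text{and}\qquad\vspan\{v_1,\dots,v_k\}\subseteq\vspan\{N^jb : 0\le j<k\}.
\end{align*}

\begin{theorem}\label{thm:lower}
Let $\beta\in(0,1]$, $\theta\in[1/2,1)$ and $c_0>0$, and put $c:=\e^{-1}19^{-1/(2\beta)}$. For every sufficiently large $r$ there is an equation of the form \eqref{eq:class} for which every rational-Krylov-type sequence satisfies
\begin{align*}
\err(X,\vspan\{v_1,\dots,v_k\})>c_0\,\lambda_1^{1-\beta}\lambda_{r+1}^{\beta}\qquad\text{for all } k\le\frac{c\,r}{1-\theta}.
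\end{align*}
\end{theorem}
\begin{proof}
It suffices to consider $k=\lfloor cr/(1-\theta)\rfloor$. Put $t:=1-\sqrt\theta$, $a:=1-2t\in(0,\sqrt\theta)$ and $\eps:=(\e c)^r/(1-\theta)$. For large $r$ we have $k\ge1$ and $\eps\le1$.

Let $e_1,\dots,e_r,f_0,\dots,f_{k-1}$ be an orthonormal basis of $\RR^{r+k}$, and set $e_{r+1}:=0$ and $f_j:=0$ for $j\ge k$. Define
\begin{align*}
Ne_i:=ae_i+te_{i+1},\qquad Nf_j:=\sqrt\theta f_{j+1},\qquad b:=e_1+\eps f_0 .
\end{align*}
Then $\|N\|\le\sqrt\theta$, since $a+t=\sqrt\theta$, and hence $\lambda_1\le2/(1-\theta)$. The compression of $X$ to the span of the $f_j$ is $\eps^2\sum_j\theta^jf_jf_j^T$, so $\lambda_{r+1}\le\eps^2$.

Let $y_j:=e_r^TN^jb=\binom{j}{r-1}t^{r-1}a^{j-r+1}$. From $a\le\sqrt\theta$ and $t/\sqrt\theta\le1-\theta$ we get
\begin{align}\label{eq:head}
\sum_{j<k}\theta^{-j/2}y_j\le(1-\theta)^{r-1}\binom kr\le(1-\theta)^{r-1}\Bigl(\frac{\e k}{r}\Bigr)^r\le\eps .
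\end{align}
On the other hand, $\sum_{j\ge0}y_jz^j=(tz)^{r-1}(1-az)^{-r}$. At $z=\sqrt\theta\ge2^{-1/2}$ we have $1-az\le3t$, so the sum is at least $18^{-r/2}/t$. The Cauchy--Schwarz inequality gives
\begin{align}\label{eq:total}
\sum_{j\ge0}y_j^2\ge(1-\theta)t^{-2}18^{-r}\ge18^{-r}.
\end{align}

Consider $x:=e_r-\eps^{-1}\sum_{j<k}\theta^{-j/2}y_jf_j$. It satisfies $x^TN^jb=0$ for $j<k$ and $x^TN^jb=y_j$ for $j\ge k$. By \eqref{eq:head} we have $\|x\|^2\le2$ and $\sum_{j<k}y_j^2\le\eps^2$. Together with \eqref{eq:total} this yields
\begin{align*}
\err(X,\vspan\{v_1,\dots,v_k\})\ge\frac12\sum_{j\ge k}y_j^2\ge\frac12\bigl(18^{-r}-\eps^2\bigr).
\end{align*}
Since $\eps^2\le\eps^{2\beta}=(1-\theta)^{-2\beta}19^{-r}$, both $\eps^2$ and $\lambda_1^{1-\beta}\lambda_{r+1}^\beta$ are $O(19^{-r})$ as $r\to\infty$. The assertion follows.
\end{proof}

Taking $\beta=1-\eta$ shows that, for fixed $\eta$ and $\Gamma$, the number $p$ in Theorem~\ref{thm:main} is optimal as $\theta\to1$ up to a factor of order $\ln(1/(1-\theta))$.

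\begin{proposition}\label{prop:sqrt}
Let $\theta\in(0,1)$, $\eps\in(0,1]$ and $k\ge1$. There is an equation of the form \eqref{eq:class}, with $1\le\lambda_1\le2/(1-\theta)$ and $\lambda_2\le\eps^2$, such that $\|X-\hat X\|\ge\theta^k\eps$ whenever $\vrange(\hat X)\subseteq\vspan\{v_1,\dots,v_k\}$ for a rational-Krylov-type sequence.
\end{proposition}
\begin{proof}
Let $e_1,f_0,\dots,f_k$ be an orthonormal basis of $\RR^{k+2}$, and set $f_j:=0$ for $j>k$. Define $Ne_1:=\sqrt\theta e_1$, $Nf_j:=\sqrt\theta f_{j+1}$ and $b:=e_1+\eps f_0$. Then $X=\sum_{j\ge0}\theta^j(e_1+\eps f_j)(e_1+\eps f_j)^T$, and the eigenvalue bounds follow as in the previous proof. Since $f_k\perp N^jb$ for $j<k$, we get $f_k^T(X-\hat X)e_1=f_k^TXe_1=\theta^k\eps$.
\end{proof}

Letting $\eps\to0$ shows that, already for $r=1$, a bound $\|X-\hat X\|=O(\lambda_1^{1-\beta}\lambda_{r+1}^\beta)$ with $O(r)$ vectors cannot hold uniformly on the class \eqref{eq:class} if $\beta>1/2$. Theorem~\ref{thm:main} and Proposition~\ref{prop:approx} attain every $\beta<1/2$. The example also shows that a logarithm, as in Proposition~\ref{prop:plain}, is needed to reach $\beta=1$.

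\begin{remark}
For $m=1$ it is suggested in \cite{BR} that vectors $(A-\sigma I-\mu N)^{-1}B$ may be useful. On their own they do not suffice. Let $n=4$, $B=e_1$ and $A=-I+E$, where $E=e_2e_1^T+e_4e_3^T$ and $N=e_3e_1^T-e_4e_2^T$. The equation is stable, since $\Lop^{-1}\Pi$ is nilpotent. As $(E-\mu N)^2=0$, all of these vectors are orthogonal to $e_4$. However, $e_4^TXe_4>0$, because the second Volterra kernel $e_4^T\e^{At_2}N\e^{At_1}B=(t_2-t_1)\e^{-t_1-t_2}$ does not vanish.

Such resolvents do work when they are applied to residual directions. Replacing $(A,N)$ by $(A-\mu N-\frac12\mu^2I,\,N+\mu I)$, with $\mu\in\RR$, leaves $\Mop$ unchanged. The new equation is therefore stable, and Theorem~\ref{thm:main} applies to it. Splittings of this kind are studied in \cite{CL}.
\end{remark}

\section{Conclusions and outlooks}\label{sect:concl}
Every stable generalized Lyapunov equation admits computable nested rational Krylov subspaces that follow the dominant eigenspaces of the solution. The losses are constant factors in the dimension and in the error, and an arbitrarily small loss in the exponent. The proof uses the factored form of $\Pi$ in place of an energy norm, and hence does not need symmetry.

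Several questions remain. We do not know whether Theorem~\ref{thm:stein} holds with $\eta=0$ for some other algorithm, or whether the factor $\ln\ln(1/\eps)$ in Corollary~\ref{cor:rates} is necessary. The shifts are fixed here, and an adaptive choice might reduce the factor $q$. It is also open whether the Galerkin-residual directions of \cite{BR} satisfy a similar bound. Finally, the constants were chosen to keep the proofs short, and no numerical experiments have been carried out. Practical parameter values and the effect of inexact solves remain to be studied.

\end{document}
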